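\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[normalem]{ulem}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\alg}{\textup{\textsc{QARS}}}
\DeclareMathOperator{\tr}{tr}

\title{A One-Lemma Regret Proof for\\ Quality-Aware Computation Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that shares intermediate results between models has to learn how this sharing affects task quality. Cheng et al.\ (2026) introduced the \alg{} algorithm for this problem and bounded its regret by an optimization error plus a learning error. Their proof, like the standard analysis of linear bandits, rests on two separately proved tools: a self-normalized concentration inequality and an elliptical potential inequality.

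We prove the same theorem, with the same hypotheses and constants, from one lemma whose proof is a single Gaussian integral. The lemma controls the statistic $\|b\|_{A^{-1}}^2-\log\det A$. Its tail bound, applied to the real noise, is the confidence ellipsoid. Its mean bound, applied to simulated noise, is the potential inequality. No result from the bandit literature is assumed. We also recover the $\widetilde O(\sqrt T)$ rate and bound the delay term independently of the horizon.
\end{abstract}

\section{Introduction}
When several tasks concern one document, a small language model can summarize it once and a larger model can answer every task from the summary. This saves computation at an unknown cost in quality. \citet{cheng2026} model the resulting choices as an online problem with shared preparation costs and delayed feedback, and propose \emph{Quality-Aware Reuse Scheduling} (\alg{}). Their main result, Theorem~1 of that paper, gives a computable bound on the excess cost in each epoch and a bound on the total regret.

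This note asks: \emph{\uline{how many separate tools does this guarantee need?}} The proof has to meet two challenges.

\emph{\uline{Challenge I: Valid intervals.}} The quality intervals must hold at all epochs at once, although the data are chosen adaptively. This is a probabilistic statement, usually proved with a martingale.

\emph{\uline{Challenge II: Narrow intervals.}} The widths of the selected intervals must have a small sum, although each epoch selects a whole batch. This is a deterministic statement, usually proved by a separate calculation with determinants.

Our observation is that the solution to the first challenge already solves the second. The martingale argument is valid for every sub-Gaussian noise, so we may apply it to noise of our own choosing. If we attach an independent standard Gaussian to each context in a batch, the mean squared self-normalized error is exactly the sum of the squared widths after that batch. The martingale bounds this mean by the increase of a log-determinant, and these increases telescope.

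This note contributes the following.
\begin{itemize}[leftmargin=*]
\item \textbf{A proof from one lemma.} We prove the main theorem of \citet{cheng2026} in full, including the concentration inequality that their proof cites (Section~\ref{sec:quality} and Appendix~\ref{app:main}).
\item \textbf{A shorter delay analysis.} One telescoping sum bounds their delay term by a quantity that does not depend on the horizon, and their regret rate follows (Corollary~\ref{cor:regret}).
\end{itemize}
Their Theorem~2, on the running time of a scheduling subroutine, is a separate result that we neither use nor reprove.

\section{Related Work}\label{sec:related}
\subsection{Confidence Bounds}
Integrating exponential supermartingales against a Gaussian is the method of mixtures \citep{robbins1970,delapena2009}. \citet{abbasi2011} used it to derive the confidence radius in \alg{}, treating the noise and the regularization bias separately. Mixing likelihood ratios handles both at once \citep{neiswanger2021,flynn2023,kirschner2025} and is the shortest route to this radius that we know. Our Lemma~\ref{lem:one} is the classical mixture argument, and our first use of it is that shortest route in different notation. We claim neither as new.

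\subsection{Elliptical Potentials}
The textbook potential lemma combines a rank-one determinant identity with the bound $s\leq2\log(1+s)$ on $[0,1]$ \citep[Chapter~19]{lattimore2020}. \citet{qin2014} gave a version for batches, whose proof was corrected by \citet{oetomo2019}. \citet{carpentier2020} give a proof through eigenvalue increments, and our comparison $W_{t+1}\preceq2W_t$ is the batch form of their Lemma~1.

The inequality we need, \eqref{eq:potential} below, is also known. \citet{hazan2007} prove it by a spectral argument. It is equivalent to the nonnegativity of the relative entropy between two Gaussians, and Gaussian proofs of determinant inequalities are classical \citep{cover1988}. \citet{chen2026} derive self-normalized concentration from a deterministic regret bound for online regression. We argue in the opposite direction and read the deterministic inequality off the concentration lemma. We are not aware of an earlier regret analysis that does so.

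\subsection{Delayed Feedback}
\citet{howson2023} show that stochastic delays cost optimistic generalized linear bandits only an additive penalty. \citet{zhu2026} use telescoping traces of inverse design matrices to control a burn-in cost. Our delay bound is an elementary estimate of the same kind, for batches with bounded delay.

\section{System Model and Problem Formulation}
This section and the next recall the setting of \citet{cheng2026}. We write $d$ for their context dimension $D_\phi$, and $\|v\|_A^2=v^\top Av$.

\subsection{System Model}
\paragraph{Inputs and cost.}
At epoch $t\in\{1,\dots,T\}$, the scheduler observes a task set $\cR_t$ with $|\cR_t|\leq M$, a finite catalogue of reusable results, and the compatible task--result pairs $(r,g)$. Each pair has a context $\phi_{rg,t}\in\R^d$ with $\|\phi_{rg,t}\|_2\leq1$. These inputs may depend on the past. A schedule $a=(x,y)$ is binary, with $y_g=1$ if result $g$ is prepared and $x_{rg}=1$ if task $r$ uses it. Its cost is
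\begin{equation}\label{eq:cost}
 J_t(a)=\sum_gF_{g,t}y_g+\sum_{(r,g)}\bigl(e_{rg,t}+\omega\,\ell_{rg,t}\bigr)x_{rg}.
\end{equation}
The preparation costs $F_{g,t}\geq0$, the execution costs $e_{rg,t}\geq0$ and the weight $\omega>0$ are known. The expected quality loss is $\ell_{rg,t}=\phi_{rg,t}^\top\theta^\star\in[0,1]$, where $\theta^\star$ is unknown and $\|\theta^\star\|_2\leq S$.

\paragraph{Feedback.}
A pair selected at epoch $t$ produces one noisy loss, which is revealed before epoch $t+D+1$. List the observations in reveal order as $(\phi_i,\ell_i^{\mathrm o})$, and put $\varepsilon_i=\ell_i^{\mathrm o}-\phi_i^\top\theta^\star$. After the last observation, pad the list with zeros. Let $\cF_{i-1}$ be the information available just before the $i$th reveal. It includes $\phi_i$ and all earlier observations.

\begin{assumption}[Feedback noise]\label{ass:noise}
For a known $\sigma$, we have $\E[e^{s\varepsilon_i}\mid\cF_{i-1}]\leq e^{\sigma^2s^2/2}$ for all $i\geq1$ and $s\in\R$.
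\end{assumption}

\subsection{Problem Formulation}
A schedule is feasible if it gives each task exactly one compatible, prepared result and respects the resource capacities. The feasible set $\cA_t$ is finite and contains a given fallback schedule. The per-epoch problem $\mathcal P_t$ is to find $a_t^\star\in\arg\min_{a\in\cA_t}J_t(a)$. The long-term problem $\mathbb P$ is to choose $a_t\in\cA_t$ online so as to control the regret
\[
 R_T=\sum_{t\leq T}\bigl[J_t(a_t)-J_t(a_t^\star)\bigr].
\]

\section{Quality-Aware Reuse Scheduling}
\subsection{Quality Learning}
Fix $\lambda_0>0$ and $\delta\in(0,1)$, and let $n(t)$ count the observations revealed before epoch $t$. \alg{} computes
\begin{gather*}
 V_t=\lambda_0I+\sum_{i\leq n(t)}\phi_i\phi_i^\top,\qquad
 \widehat\theta_t=V_t^{-1}\sum_{i\leq n(t)}\phi_i\ell_i^{\mathrm o},\\
 \beta_t=\sigma\sqrt{\log\frac{\det V_t}{\lambda_0^d}+2\log\frac1\delta}+\sqrt{\lambda_0}\,S,\qquad
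 \ell_{rg,t}^\pm=\operatorname{clip}_{[0,1]}\Bigl(\phi_{rg,t}^\top\widehat\theta_t\pm\beta_t\|\phi_{rg,t}\|_{V_t^{-1}}\Bigr).
\end{gather*}
Let $J_t^\pm$ be the cost \eqref{eq:cost} evaluated with the losses $\ell_{rg,t}^\pm$.

\subsection{Joint Scheduling}
A solver returns a schedule $a_t$ and a number $L_t^-$ such that
\begin{equation}\label{eq:solver}
 a_t\in\cA_t,\qquad L_t^-\leq m_t^-:=\min_{a\in\cA_t}J_t^-(a).
\end{equation}
Our proof covers any solver with this property. For completeness, Appendix~\ref{app:solver} checks it for the two solvers in \alg{}. The optimization error and the selected width are
\[
 \eta_t=J_t^-(a_t)-m_t^-,\qquad
 w_t=\sum_{(r,g)\text{ selected by }a_t}\|\phi_{rg,t}\|_{V_t^{-1}}.
\]
Unless a deadline interrupts it, the solver runs until
\begin{equation}\label{eq:stop}
 J_t^-(a_t)-L_t^-\leq\alpha\omega\beta_tw_t,
\end{equation}
where $\alpha>0$ is a parameter.

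\section{Theoretical Guarantees}
\subsection{Decision Quality}\label{sec:quality}
Let $\Phi_t$ be the sum of $\phi_{rg,t}\phi_{rg,t}^\top$ over the pairs selected by $a_t$. The matrix $W_t=\lambda_0I+\sum_{s<t}\Phi_s$ counts all earlier selections, whereas $V_t$ counts only the revealed ones. With $N_T=\sum_{t\leq T}|\cR_t|$, define
\begin{align*}
 \Lambda_T&=d\log\Bigl(1+\frac{N_T}{\lambda_0d}\Bigr),&
 \overline\beta_T&=\sigma\sqrt{\Lambda_T+2\log(1/\delta)}+\sqrt{\lambda_0}\,S,\\
 H_T&=\sum_{t\leq T}\tr\bigl((V_t^{-1}-W_t^{-1})\Phi_t\bigr),&
 \Xi_T&=\sqrt{N_T(2\Lambda_T+H_T)}.
\end{align*}

\begin{theorem}[Decision quality; Theorem~1 of \citealp{cheng2026}]\label{thm:main}
Suppose that Assumption~\ref{ass:noise} holds and $\lambda_0\geq\max\{1,M\}$. Then both of the following hold for \alg{} on an event of probability at least $1-\delta$:
\begin{align}
 \mathcal P_t:\quad J_t(a_t)-J_t(a_t^\star)&\leq J_t^+(a_t)-L_t^-\quad\text{for all }t\leq T,\label{eq:epoch}\\
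 \mathbb P:\quad R_T&\leq\sum_{t\leq T}\eta_t+2\omega\overline\beta_T\Xi_T.\label{eq:regret}
\end{align}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\begin{corollary}[Regret]\label{cor:regret}
On every run, $H_T\leq MDd/\lambda_0$. If the hypotheses of Theorem~\ref{thm:main} hold and every nonempty epoch reaches \eqref{eq:stop}, then with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
 R_T\leq(2+\alpha)\,\omega\overline\beta_T\sqrt{MT\bigl(2\Lambda_T+MDd/\lambda_0\bigr)}.
\end{equation}
In particular, for fixed $\delta$ and $T\geq2$,
\begin{equation}\label{eq:rate}
 R_T=O\Bigl((2+\alpha)\,\omega\bigl(\sigma d\log T+S\sqrt{\lambda_0d\log T}\bigr)\sqrt{MT(1+MD/\lambda_0)}\Bigr).
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The rate \eqref{eq:rate} is Corollary~1 of \citet{cheng2026}. They obtain it from $H_T\leq2MD\Lambda_T/\lambda_0$. The bound above is smaller as soon as $\Lambda_T>d/2$.

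\subsection{Comparison with Earlier Proofs}
The proof of \citet{cheng2026} cites the self-normalized inequality and then separates the noise from the regularization bias. It proves the potential bound independently, by applying $s\leq2\log(1+s)$ to the eigenvalues of $W_t^{-1/2}\Phi_tW_t^{-1/2}$. The likelihood-mixing argument in Section~\ref{sec:related} shortens the first half. However, every proof that we know how to assemble from earlier analyses still needs a second lemma, with its own proof, for the potential.

Here that second lemma is a substitution into the first. The substitution treats a whole batch at once and needs no determinant identity, matrix square root or inequality for $\log(1+s)$. Both conclusions of the theorem then come from one per-epoch bound, \eqref{eq:master}. Apart from the Gaussian integral and Tonelli's theorem, the proof uses only the inequalities of Ville, Jensen, Cauchy--Schwarz and AM--GM, and the fact that inversion reverses the order of positive definite matrices.

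\section{Conclusion}
The validity and the narrowness of the intervals in \alg{} are the tail bound and the mean bound of one statistic. This gives a short, self-contained proof of the decision-quality theorem. The argument does not use the structure of the scheduling constraints, so it applies equally to other linear semi-bandits with delayed feedback and additive optimization error.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Carpentier et~al.(2020)]{carpentier2020}
A.~Carpentier, C.~Vernade, and Y.~Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

\bibitem[Chen et~al.(2026)]{chen2026}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

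\bibitem[Cheng et~al.(2026)]{cheng2026}
J.~Cheng, X.~Dai, M.~Liu, Z.~Han, Z.~Li, and J.~C.~S. Lui. Quality-aware cross-model computation reuse. arXiv:2610.05285, 2026.

\bibitem[Cover and Thomas(1988)]{cover1988}
T.~M. Cover and J.~A. Thomas. Determinant inequalities via information theory. \emph{SIAM Journal on Matrix Analysis and Applications}, 9, 1988.

\bibitem[de~la Pe\~na et~al.(2009)]{delapena2009}
V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao. \emph{Self-Normalized Processes}. Springer, 2009.

\bibitem[Flynn et~al.(2023)]{flynn2023}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. arXiv:2309.14298, 2023.

\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Howson et~al.(2023)]{howson2023}
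B.~Howson, C.~Pike-Burke, and S.~Filippi. Delayed feedback in generalised linear bandits revisited. In \emph{AISTATS}, 2023. arXiv:2207.10786.

\bibitem[Kirschner et~al.(2025)]{kirschner2025}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Neiswanger and Ramdas(2021)]{neiswanger2021}
W.~Neiswanger and A.~Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. In \emph{ALT}, 2021.

\bibitem[Oetomo et~al.(2019)]{oetomo2019}
B.~Oetomo, M.~Perera, R.~Borovica-Gajic, and B.~I.~P. Rubinstein. A note on bounding regret of the C$^2$UCB contextual combinatorial bandit. arXiv:1902.07500, 2019.

\bibitem[Qin et~al.(2014)]{qin2014}
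L.~Qin, S.~Chen, and X.~Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. In \emph{SDM}, 2014.

\bibitem[Robbins and Siegmund(1970)]{robbins1970}
H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[Ville(1939)]{ville1939}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Zhu et~al.(2026)]{zhu2026}
Y.~Zhu, J.~C. Duchi, and B.~Van~Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.
\end{thebibliography}

\appendix
\section{Decision Quality}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the maximal inequality of \citet{ville1939}: a nonnegative supermartingale $(Z_n)$ with deterministic $Z_0>0$ satisfies $\Pr(\sup_nZ_n\geq Z_0/\delta)\leq\delta$.

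\begin{lemma}[Tail and mean]\label{lem:one}
Let $(\cF_n)$ be a filtration. Let $b_n\in\R^d$ be $\cF_n$-measurable and let $A_n\succ0$ be $\cF_{n-1}$-measurable, with $b_0$ and $A_0$ deterministic. Suppose that, for every step $n$ and every $u\in\R^d$,
\begin{equation}\label{eq:hyp}
 \E\bigl[e^{u^\top(b_n-b_{n-1})}\mid\cF_{n-1}\bigr]\leq e^{u^\top(A_n-A_{n-1})u/2}.
\end{equation}
Put $Q_n=\|b_n\|_{A_n^{-1}}^2-\log\det A_n$. Then
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item with probability at least $1-\delta$, $Q_n\leq Q_0+2\log(1/\delta)$ for all $n$;
\item $\E Q_n\leq Q_0$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $u^\top b-\frac12\|u\|_A^2=\frac12\|b\|_{A^{-1}}^2-\frac12\|u-A^{-1}b\|_A^2$, the Gaussian integral gives
\[
 e^{Q_n/2}=(2\pi)^{-d/2}\int_{\R^d}\exp\bigl(u^\top b_n-\tfrac12u^\top A_nu\bigr)\,du.
\]
By \eqref{eq:hyp}, the integrand is a nonnegative supermartingale for each $u$. By Tonelli's theorem, so is $e^{Q_n/2}$. Ville's inequality gives (a). Jensen's inequality gives $e^{\E Q_n/2}\leq\E e^{Q_n/2}\leq e^{Q_0/2}$, which is (b).
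\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The tail bound, with the real noise.}\quad
Assume $\sigma>0$.\footnote{If $\sigma=0$, the noise vanishes almost surely and $V_t(\widehat\theta_t-\theta^\star)=-\lambda_0\theta^\star$. Then \eqref{eq:ellipsoid} follows directly from $V_t\succeq\lambda_0I$.} Take
\[
 A_n=\lambda_0I+\sum_{i\leq n}\phi_i\phi_i^\top,\qquad
 \sigma b_n=-\lambda_0\theta^\star+\sum_{i\leq n}\varepsilon_i\phi_i.
\]
Assumption~\ref{ass:noise}, with the $\cF_{n-1}$-measurable choice $s=u^\top\phi_n/\sigma$, gives \eqref{eq:hyp}. At $n=n(t)$ we have $A_n=V_t$ and $\sigma b_n=V_t(\widehat\theta_t-\theta^\star)$. So part (a), multiplied by $\sigma^2$, says that with probability at least $1-\delta$, for all $t$,
\begin{equation}\label{eq:ellipsoid}
 \|\widehat\theta_t-\theta^\star\|_{V_t}^2
 \leq\sigma^2\Bigl(\log\frac{\det V_t}{\lambda_0^d}+2\log\frac1\delta\Bigr)+\lambda_0\|\theta^\star\|_2^2
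 \leq\beta_t^2.
\end{equation}
On this event, Cauchy--Schwarz gives $|\phi^\top(\widehat\theta_t-\theta^\star)|\leq\beta_t\|\phi\|_{V_t^{-1}}$ for every $\phi$. The true losses lie in $[0,1]$, so $\ell_{rg,t}^-\leq\ell_{rg,t}\leq\ell_{rg,t}^+$, and hence $J_t^-\leq J_t\leq J_t^+$ on $\cA_t$. Therefore
\begin{equation}\label{eq:master}
 J_t(a_t)-J_t(a_t^\star)\ \leq\ J_t^+(a_t)-m_t^-\ \leq\ \eta_t+2\omega\beta_tw_t,
\end{equation}
where the second inequality holds because clipping never lengthens an interval. The first inequality and $L_t^-\leq m_t^-$ prove \eqref{eq:epoch}. To prove \eqref{eq:regret}, it remains to show that $\beta_t\leq\overline\beta_T$ and $\sum_{t\leq T}w_t\leq\Xi_T$. We show this for every run.

\smallskip\noindent\textbf{Step 2: The mean bound, with simulated noise.}\quad
Fix a run and an epoch $t$, so that $W_t$ and $\Phi_t$ are constant matrices. On a separate probability space, draw $z\sim N(0,\Phi_t)$. The single step from $(b_0,A_0)=(0,W_t)$ to $(b_1,A_1)=(z,W_{t+1})$ satisfies \eqref{eq:hyp} with equality. So part (b) reads
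\begin{equation}\label{eq:potential}
 \tr(W_{t+1}^{-1}\Phi_t)=\E\|z\|_{W_{t+1}^{-1}}^2\leq\log\det W_{t+1}-\log\det W_t.
\end{equation}

\smallskip\noindent\textbf{Step 3: Summation.}\quad
Each matrix $A\in\{V_1,\dots,V_T,W_{T+1}\}$ has trace at most $\lambda_0d+N_T$. The AM--GM inequality $\det A\leq(\tr A/d)^d$ thus gives $\log(\det A/\lambda_0^d)\leq\Lambda_T$. Hence $\beta_t\leq\overline\beta_T$, and the right sides of \eqref{eq:potential} sum to at most $\Lambda_T$.

Next, $\Phi_t\preceq MI\preceq W_t$ gives $W_{t+1}\preceq2W_t$, that is, $W_t^{-1}\preceq2W_{t+1}^{-1}$. Cauchy--Schwarz over the $N_T$ selected pairs, the definition of $H_T$, and \eqref{eq:potential} now give
\[
 \Bigl(\sum_{t\leq T}w_t\Bigr)^2
 \leq N_T\sum_{t\leq T}\tr(V_t^{-1}\Phi_t)
 =N_T\Bigl(H_T+\sum_{t\leq T}\tr(W_t^{-1}\Phi_t)\Bigr)
 \leq N_T(H_T+2\Lambda_T)=\Xi_T^2.
\]
Summing \eqref{eq:master} over $t$ proves \eqref{eq:regret}.
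\end{proof}

\paragraph{General regularization.}
The lower bound on $\lambda_0$ was used only to obtain $W_{t+1}\preceq2W_t$. For any $\lambda_0>0$ we have $W_{t+1}\preceq(1+M/\lambda_0)W_t$. The theorem therefore holds for all $\lambda_0>0$ if $2\Lambda_T$ is replaced by $(1+M/\lambda_0)\Lambda_T$ in $\Xi_T$.

\subsection{Proof of Corollary~\ref{cor:regret}}\label{app:cor}
\begin{proof}
Put $W_s=\lambda_0I$ for $s\leq0$. Every selection made before epoch $t-D$ is revealed before epoch $t$, so $W_{t-D}\preceq V_t\preceq W_t$. Inverting and using $0\preceq\Phi_t\preceq MI$ gives
\[
 H_T\leq M\sum_{t=1}^T\bigl(\tr W_{t-D}^{-1}-\tr W_t^{-1}\bigr)
 =M\sum_{j=1}^D\bigl(\tr W_{1-j}^{-1}-\tr W_{T+1-j}^{-1}\bigr)
 \leq\frac{MDd}{\lambda_0}.
\]
At a nonempty epoch, \eqref{eq:solver} and \eqref{eq:stop} give $\eta_t\leq\alpha\omega\beta_tw_t$. At an empty epoch nothing is scheduled and $\eta_t=0$. Step~3 then gives $\sum_t\eta_t\leq\alpha\omega\overline\beta_T\Xi_T$, and \eqref{eq:explicit} follows from \eqref{eq:regret} and $N_T\leq MT$.

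Finally, $N_T\leq\lambda_0T$ implies $\Lambda_T\leq d\log(1+T)$. Hence
\[
 \overline\beta_T=O\bigl(\sigma\sqrt{d\log T}+\sqrt{\lambda_0}\,S\bigr),\qquad
 2\Lambda_T+MDd/\lambda_0=O\bigl((1+MD/\lambda_0)\,d\log T\bigr).
\]
Substituting these into \eqref{eq:explicit} gives \eqref{eq:rate}.
\end{proof}

\section{Joint Scheduling}\label{app:solver}
Property \eqref{eq:solver} is the output specification of the two solvers of \citet{cheng2026}. We repeat their reasons for it so that nothing has to be taken from that paper. Fix an epoch, drop its subscript, and write $\widetilde e_{rg}=e_{rg}+\omega\ell_{rg}^-$. Both solvers start from a feasible schedule and keep the best schedule and the largest bound found so far.

\paragraph{General local scheduling.}
This solver accepts a new schedule, or a bound from an external program, only after verifying it. Its other bounds come from prices $v_r\in\R$ on the tasks and $p\geq0$ on the capacity constraint $\sum_gc_gy_g+\sum_{(r,g)}c_{rg}x_{rg}\leq\bar c$. They have the form
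\[
 L=\sum_rv_r-p^\top\bar c+\sum_g\min\{0,k_g\},\qquad
 k_g=F_g+p^\top c_g-\sum_r\bigl[v_r-\widetilde e_{rg}-p^\top c_{rg}\bigr]_+,
\]
where the last sum is over the tasks compatible with $g$. For a feasible $a$, the capacity constraint, $\sum_gx_{rg}=1$ and $0\leq x_{rg}\leq y_g\leq1$ give
\[
 J^-(a)\geq\sum_rv_r-p^\top\bar c+\sum_gk_gy_g\geq L.
\]

\paragraph{Rounded local scheduling.}
This solver is used when the tasks and results split into components that share one capacity, and only used results reserve capacity. A state $U$ of component $i$ is a set of results covering its tasks, with each task assigned to its cheapest option in $U$ and unused results removed. Write $J_i(U)$ for its optimistic cost, and $\underline J_i$ for the least cost of a state that fits the capacity. Any selection of one state per component whose total reservation fits the capacity is a feasible schedule, and the solver proposes only these.

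The initial bound is $L_0=\sum_i\underline J_i$. Let $B$ be the optimistic cost of the initial schedule minus $L_0$. If $B>0$, the bound at resolution $\kappa$ is $L_0+hz_*$, where $h=B/\kappa$. Here $z_*$ is the least value, not exceeding $\kappa$, of $\sum_i\lfloor(J_i(U_i)-\underline J_i)/h\rfloor$ over the feasible selections in which every $J_i(U_i)-\underline J_i\leq B$.

Reassigning tasks to their cheapest selected options and removing unused results raises neither cost nor reservation. So some feasible selection has cost $m^-$, which gives $L_0\leq m^-$. Its total excess is $m^--L_0\leq B$, so it takes part in the minimum defining $z_*$. Since rounding is downward, $L_0+hz_*\leq m^-$.

\end{document}
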